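\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\VG}{\textsc{Vertex Geography}}
\newcommand{\EG}{\textsc{Edge Geography}}
\newcommand{\RM}{\textsc{NimG-RM}}
\newcommand{\MR}{\textsc{NimG-MR}}
\newcommand{\PS}{\textsc{pspace}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of the Mis\`ere Hardness of Three Games on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renault and Schmidt proved that the mis\`ere versions of \VG, \RM\ and \MR\ are \PS-hard on general graphs. We give a simpler proof. For the central case, \VG\ on undirected graphs, we replace each vertex of a directed graph by a hexagon with one leaf, and check five lines of play. The construction creates no odd cycle. It follows that mis\`ere \VG, and mis\`ere \MR\ with weights $0$ and $1$, are \PS-complete even on undirected planar bipartite graphs of maximum degree $3$. Renault and Schmidt had left the bipartite case open for both games.
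\begin{center}\textbf{Keywords.} Combinatorial Games, Geography, Nim on Graphs, Mis\`ere Play, \PS.\end{center}
\end{abstract}

\section{Background and definitions}

We use the usual vocabulary of impartial games. A position has outcome $\Nc$ when the player to move can force a win, and $\Pc$ otherwise. A player with no move loses in normal convention and wins in mis\`ere convention; the corresponding outcomes are written $o^+$ and $o^-$. Graphs are finite and, unless stated otherwise, have no loops. In a directed graph, the degree of a vertex counts both its entering and its leaving arcs.

In each of the following games, two players take turns moving a pointer on a graph.
\begin{itemize}
\item In \VG, a player moves the pointer along an arc, or along an edge if the graph is undirected, and deletes the vertex it has left. In the variant \EG, the arc or edge is deleted instead. We write $(G,s)$ for the position on $G$ with the pointer on $s$.
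\item In \RM, the graph is undirected and each vertex holds a number of tokens, its \emph{weight}. A player removes at least one token from the pointed vertex, then moves the pointer to a neighbour. In mis\`ere convention, a player whose turn begins on an empty vertex wins.
\item In \MR, the two actions are exchanged: a player moves the pointer to a nonempty neighbour, then removes at least one token from it. In mis\`ere convention, a player who finds all the neighbours empty wins.
\end{itemize}
The last two games are due to Stockman~\cite{Stockman}. Every move uses up a vertex, an edge or a token. A depth-first search of the game tree therefore puts \textsc{Geography}, and \textsc{NimG} with bounded weights, in \PS, and we only have to discuss hardness. Our starting point is a classical result on normal play.

\begin{theorem}[Lichtenstein and Sipser~\cite{LS}]\label{thm:LS}
Normal \VG\ on directed graphs is \PS-complete, even on planar bipartite directed graphs of maximum degree $3$.
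\end{theorem}

On undirected graphs, normal \VG\ is polynomial~\cite{FSU}. So is normal \RM~\cite{DR}, while normal \MR\ is \PS-hard~\cite{BG}. Renault and Schmidt~\cite{RS} showed that all three games are \PS-hard in mis\`ere convention. Their longest proof is the one for undirected \VG. It adds a leaf to every vertex, and replaces every arc by a gadget with eight vertices and thirteen edges. The branching play in this gadget is then examined according to the direction of entry, to which ends of the arc are still present, and to who wins beyond the gadget.

We know of no other proof of that theorem, but one-way arc gadgets have since been built for related problems. The closest to our construction is that of Burke, Ferland and Teng~\cite{BFT}, who use a $4$-cycle and leaves to show that Grundy values of undirected \VG\ are hard to compute. Tennenhouse and Yoshiwatari~\cite{TY} give arc gadgets for a variant in which vertices have heights.

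Here we put the gadgets on the vertices, and the arcs become plain edges. Our gadget has a single cycle, and every deviation from the directed game is refuted by a forced line of play inside one gadget. Splitting a vertex into an entrance and an exit is an old device, familiar from the reduction of directed to undirected Hamiltonian circuits~\cite{Karp}, and the use of a leaf as a losing move comes from~\cite{RS}.

Section~\ref{sec:geo} treats \textsc{Geography}, and Section~\ref{sec:nim} applies the same argument to \textsc{NimG}. We recover all the hardness results of~\cite{RS}, with their restrictions on planarity, degrees and weights. We do not revisit the polynomial algorithms given there for special cases of \RM.

\section{Hardness of \textsc{Geography} in mis\`ere convention}\label{sec:geo}

Table~\ref{tab:geo} lists the results of this section. A star marks a restriction stronger than that of~\cite{RS}, where the undirected graphs for \VG\ are planar, have maximum degree $5$ and contain triangles.

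\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \VG & \EG\\
\hline
Directed & planar, bipartite, degree $\le 4$ & general graphs\\
\hline
Undirected & planar, bipartite, degree $\le 3$ (*) & general graphs\\
\hline
\end{tabular}
\caption{Classes on which mis\`ere \textsc{Geography} is \PS-complete.}\label{tab:geo}
\end{table}

The directed case is immediate. We include the argument of~\cite{RS} for completeness; the undirected case does not depend on it.

\begin{theorem}\label{thm:dir}
Mis\`ere \VG\ is \PS-complete on planar bipartite directed graphs of maximum degree $4$.
\end{theorem}
\begin{proof}
In an instance of Theorem~\ref{thm:LS}, add an arc from each vertex to a new leaf. On an original vertex, the move to the leaf is always available, and it loses because it ends the game. So a player with no move in the original graph loses, as in normal convention.
\end{proof}

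We come to the main theorem. Its gadget is a hexagon with an entrance and an exit, joined by two sides of even length, so that crossing it does not change the player to move. A tour of the whole hexagon takes five moves. Started from the entrance, it loses for the player who starts it. Started from the exit along the short side, it ends next to a leaf, and the sixth move reverses the result.

\begin{theorem}\label{thm:main}
Mis\`ere \VG\ on undirected graphs is \PS-complete.
\end{theorem}
\begin{proof}
Let $(D,s)$ be a position of directed \VG. We build an undirected graph $G$. For each vertex $v$ of $D$, take a gadget made of a cycle $v^-a_vb_vc_vv^+d_v$ and a leaf $\ell_v$ adjacent to $c_v$ (Figure~\ref{fig:hex}). For each arc $(u,v)$ of $D$, add the edge $u^+v^-$. By Theorem~\ref{thm:LS}, it suffices to prove that $o^-(G,s^-)=o^+(D,s)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.25,
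  vx/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[vx] (i) at (0,0) {$v^-$};
\node[vx] (a) at (0.9,1) {$a_v$};
\node[vx] (b) at (2,1) {$b_v$};
\node[vx] (c) at (3.1,1) {$c_v$};
\node[vx] (o) at (4,0) {$v^+$};
\node[vx] (d) at (2,-0.7) {$d_v$};
\node[vx] (l) at (4.2,1.5) {$\ell_v$};
\draw (i)--(a)--(b)--(c)--(o)--(d)--(i);
\draw (c)--(l);
\draw[dashed] (i)--(-1.1,0.35);
\draw[dashed] (i)--(-1.1,-0.35);
\draw[dashed] (o)--(5.1,0.35);
\draw[dashed] (o)--(5.1,-0.35);
\node[left] at (-1.1,0) {\small arcs into $v$};
\node[right] at (5.1,0) {\small arcs out of $v$};
\end{tikzpicture}
\caption{The vertex gadget.}\label{fig:hex}
\end{figure}

A position reached from $(D,s)$ is described by the directed path $P$ that the pointer has followed, from $s$ to some vertex $v$. Say that a position on $G$ \emph{represents} $P$ if the pointer is on $v^-$, both $u^-$ and $u^+$ are deleted for every $u\neq v$ on $P$, and all the other gadgets, including that of $v$, are intact. The position $(G,s^-)$ represents the one-vertex path $s$.

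We show that the mis\`ere outcome of any position representing $P$ is the normal outcome of $P$, by induction on the number of vertices of $D$ outside $P$. Call the player to move Alice (A) and her opponent Bob (B).

\medskip\noindent
\emph{Step 1: going backwards loses.} If Alice leaves the gadget from $v^-$, she moves to $w^+$ for some in-neighbour $w$ of $v$ outside $P$. The gadget of $w$ is intact, and Bob wins by
\[
v^-\xrightarrow{A}w^+\xrightarrow{B}d_w\xrightarrow{A}w^-\xrightarrow{B}a_w\xrightarrow{A}b_w\xrightarrow{B}c_w\xrightarrow{A}\ell_w ,
\]
where each reply of Alice is her only move.

\medskip\noindent
\emph{Step 2: crossing the gadget keeps the turn.} Otherwise the play is
\[
v^-\xrightarrow{A}d_v\xrightarrow{B}v^+
\qquad\text{or}\qquad
v^-\xrightarrow{A}a_v\xrightarrow{B}b_v\xrightarrow{A}c_v\xrightarrow{B}v^+ ,
\]
since the only possible deviation, Bob's move to $\ell_v$, loses at once. In both cases Alice is to move on $v^+$.

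\medskip\noindent
\emph{Step 3: staying in the gadget loses.} Alice now has exactly one move inside the gadget, into the unused side of the hexagon. In particular, she does not win for lack of a move. If she plays this move, Bob wins by
\[
v^+\xrightarrow{A}c_v\xrightarrow{B}b_v\xrightarrow{A}a_v
\qquad\text{or}\qquad
v^+\xrightarrow{A}d_v
\]
respectively, as $v^-$ is deleted.

\medskip
Her other moves from $v^+$ go to the vertices $w^-$, where $w$ is an out-neighbour of $v$ outside $P$. Such a move gives a position representing the extended path $Pw$. By induction, Alice wins if and only if some extension $Pw$ has normal outcome $\Pc$, that is, if and only if $P$ has normal outcome $\Nc$.
\end{proof}

To keep the degrees low, we subdivide the arcs and use the gadget only on the new vertices and on the sinks.

\begin{corollary}\label{cor:cubic}
Mis\`ere \VG\ is \PS-complete on undirected planar bipartite graphs of maximum degree $3$.
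\end{corollary}
\begin{proof}
Take an instance of Theorem~\ref{thm:LS}, and call its non-sink vertices \emph{junctions}. We may assume that the start $s$ is a junction. Replace each sink by one copy per entering arc, then subdivide every arc twice. The normal outcome is unchanged. Indeed, play stops at the first sink it reaches, and a player who enters a subdivided arc is the one who moves to its head, or loses if the head is deleted. The resulting directed graph $D$ is planar and bipartite, with degrees at most $3$. No two junctions are adjacent, and every other vertex has in-degree $1$ and out-degree at most $1$.

Build $G$ from $D$ as before, except that the gadget of a junction $v$ is the single vertex $v=v^-=v^+$. Two points of the induction need checking. In Step~1, the vertex $v$ has an in-neighbour $w$ outside $P$, so $v$ is a junction, and hence $w$ has a hexagon. At a junction $v$, Steps~2 and~3 disappear, and we only need Alice to have a move. She has one, because $v$ has an out-neighbour, which can be reached only from $v$ and so lies outside $P$.

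Each hexagon has at most one outside edge at $v^-$ and at most one at $v^+$. Hence $G$ is planar, with degrees at most $3$. Finally, take a proper $2$-colouring of $D$. Giving $v^-,v^+,b_v,\ell_v$ the colour of $v$, and $a_v,c_v,d_v$ the other colour, properly colours $G$.
\end{proof}

For \EG, leaves are enough, as observed in~\cite{RS}.

\begin{theorem}
Mis\`ere \EG\ is \PS-complete, both on directed and on undirected graphs.
\end{theorem}
\begin{proof}
Normal \EG\ is \PS-complete on directed graphs~\cite{Schaefer} and on undirected graphs~\cite{FSU}. Attach a leaf to every vertex. In both games a move to a new leaf ends the play, so the proof of Theorem~\ref{thm:dir} applies.
\end{proof}

\section{Hardness of \textsc{NimG} in mis\`ere convention}\label{sec:nim}

Table~\ref{tab:nim} lists the results of this section, with the same use of the star.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
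\hline
 & Graphs & Weights\\
\hline
\RM & planar, degree $\le 3$ & $\le 2$\\
\hline
\MR & planar, bipartite, degree $\le 3$ (*) & $\le 1$ (*)\\
\hline
\MR & the same, with a loop added at each vertex (*) & $\le 1$ (*)\\
\hline
\end{tabular}
\caption{Classes on which mis\`ere \textsc{NimG} is \PS-complete.}\label{tab:nim}
\end{table}

For \RM, we repeat the three steps with a triangle in place of the hexagon. This triangle is the core of the arc gadget that Renault and Schmidt designed for this game, and the two cases of Step~1 are also theirs.

\begin{theorem}
Mis\`ere \RM\ with weights at most $2$ is \PS-complete on loopless planar graphs of maximum degree $3$.
\end{theorem}
\begin{proof}
Take $(D,s)$ as in the proof of Corollary~\ref{cor:cubic}. Keep each junction as a single vertex $v=v^-=v^+$ of weight $1$. Replace every other vertex $v$ by a triangle $v^-a_vv^+$ with respective weights $1,1,2$. Add the edge $u^+v^-$ for each arc $(u,v)$, and put the pointer on $s$. The graph is planar, and its degrees lie between $1$ and $3$.

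Moving to an empty vertex loses at once. So we regard empty vertices as deleted, and a player on a nonempty vertex with only empty neighbours loses. We use the induction of Theorem~\ref{thm:main}, with Alice to move in a position representing a path $P$ that ends at $v$.

\medskip\noindent
\emph{Step 1.} Suppose Alice moves to $w^+$, for an in-neighbour $w$ of $v$ outside $P$. As before, $w$ is not a junction. The only neighbour of $w^+$ outside its triangle is $v^-$, which is now empty. Let $Q$ be the position obtained by also emptying $w^+$ and $a_w$, and putting the pointer on $w^-$.

If $o^-(Q)=\Nc$, Bob empties $w^+$ and moves to $a_w$. Alice must hand him $Q$, and he wins. If $o^-(Q)=\Pc$, Bob leaves one token on $w^+$ and moves to $w^-$. Should Alice move to $a_w$ or $w^+$, he moves to the other one and wins. Should she leave the triangle, these two vertices become unreachable, so she has in effect made a move from $Q$, and she loses.

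\medskip\noindent
\emph{Steps 2 and 3.} These concern only the case where $v$ is not a junction. If Alice moves from $v^-$ to $v^+$, Bob empties $v^+$, moves to $a_v$ and wins. So she moves to $a_v$, and Bob must move to $v^+$. The only neighbour that can still be nonempty is $w^-$, where $w$ is the out-neighbour of $v$, if there is one. If Alice moves there without emptying $v^+$, Bob moves back to $v^+$ and wins.

\medskip
Whether or not $v$ is a junction, Alice's remaining moves lead to positions representing the extensions $Pw$, one for each extension, and she loses if there is none. By induction, the mis\`ere outcome of the initial position is $o^+(D,s)$.
\end{proof}

The game \MR\ needs no further gadget, because it contains undirected \VG.

\begin{theorem}
Mis\`ere \MR\ with weights $0$ and $1$ is \PS-complete on planar bipartite graphs of maximum degree $3$. It remains so when a loop is added at every vertex.
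\end{theorem}
\begin{proof}
In an instance of Corollary~\ref{cor:cubic}, give weight $0$ to the starting vertex and weight $1$ to all the others. Throughout the play, the nonempty vertices are exactly those not yet visited. In particular, every turn begins on an empty vertex, so no loop can be used. The game is thus mis\`ere \VG.
\end{proof}

\section{Conclusion}

A hexagon with one leaf is enough to impose a direction on mis\`ere \VG. This gives the hardness of that game and of \MR, and the same induction handles \RM. It also settles the two bipartite cases left open in the conclusion of~\cite{RS}. Both are hard, in contrast with mis\`ere \RM, which is shown there to be polynomial on bipartite graphs.

The degree bound of Corollary~\ref{cor:cubic} cannot be lowered unless $\textsc{p}=\PS$: on an undirected graph of maximum degree $2$, every move after the first is forced.

\end{document}
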